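# Substitutes and the limits of almost budget balanced allocation of divisible goods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the allocation of a fixed number of divisible goods to $n$ agents with private concave valuations, using Groves mechanisms that never run a deficit. The efficiency loss is the worst-case ratio of retained money to efficient surplus. We prove that, when the goods are substitutes, the least possible loss tends to zero as $n$ grows. No prior, smoothness, or uniform bound on the valuations is assumed, and for a single good the substitutes condition is automatic. This is an existence theorem without a rate. It does not impose voluntary participation, which would force the loss to equal one. Conversely, if any one polyhedral valuation that violates the substitutes condition is admitted alongside the additively separable valuations, the loss stays bounded away from zero. For arbitrary concave valuations on two or more goods, we compare the retained money with $\sum_i W(s_i)$, where $s_i$ is agent $i$'s value for the whole supply and $W(s)\ge 1+s$ is convex and nondecreasing. The optimal worst-case ratio tends to zero if and only if $\int_1^\infty s^{-2}\log W(s)\,ds=\infty$. Finally, for one good with valuations $\theta a^{1-\alpha}$, $0<\alpha<1$, nonlinear rebates achieve exponentially small loss with voluntary participation, while linear rebates are asymptotically no better than no rebates.**

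***Note to Practitioners*– A planner who shares out resources often collects payments only to elicit honest reports, and would like to hand the money back. With many users of interchangeable resources, such as parallel links, almost none of the surplus need be wasted in this way, even in the worst case. The guarantee can be destroyed by a single user who may need two resources together, such as two links in series. Our general results say what is achievable but do not supply an algorithm. For power-law valuations we give an explicit rebate formula.**

***Index Terms*—Mechanism design, budget balance, redistribution, divisible goods, substitutes, logarithmic integral.**

## I. Introduction

Mechanisms of the Groves class [1] allocate resources efficiently and make truthful reporting a dominant strategy. The best known is the Vickrey-Clarke-Groves (VCG) mechanism [2], [3]. When the resources have no owner, the money it collects is wasted, and the waste can equal the whole value of the allocation. Green & Laffont [4] showed that exact budget balance is in general incompatible with efficiency and dominant strategies. It is natural to ask whether this conflict disappears in a large population, at every profile of valuations.

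Bailey [5] and Cavallo [6] reduced the waste by giving each agent a rebate that depends only on the other reports. For identical indivisible objects and unit demands, Moulin [7] and Guo & Conitzer [8] found worst-case optimal rebates. Moulin showed that, without voluntary participation, the loss is $O(n^{-1/2})$ whatever the number of objects. Guarantees are also known for decreasing marginal values [8] and for gross substitutes (Guo [9]). These need the objects to be few relative to the agents, and so do not pass to divisible goods, of which every agent may receive a share.

Chorppath, Bhashyam & Sundaresan [10] posed the problem for one divisible good and a scalar family of concave valuations. They optimized linear rebates numerically, reported that the loss tends to zero, and asked whether nonlinear rebates can do better. Thirumulanathan et al. [11] continued the study of linear rebates with surrogate valuations. To our knowledge, it was not known whether the loss can vanish over all concave valuations, even for one good.

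In this paper we answer that question for any fixed number of goods. The optimal loss tends to zero on the whole domain of concave substitutes valuations (Theorem 1). It ceases to do so when any one polyhedral valuation outside that domain is added (Theorem 2). Substitutability therefore has a maximality property for asymptotic budget balance, analogous to the one Gul & Stacchetti [12] found for the existence of equilibrium. With arbitrary complementarities, what matters is how unequal the agents can be, and the exact threshold is a logarithmic integral (Theorem 3). These three theorems do not impose voluntary participation. With that constraint, in the model of [10], we exhibit valuations for which nonlinear rebates have exponentially small loss and linear rebates are asymptotically useless (Theorem 4).

The closest work in method is Guo's recent paper [13] on the binary public project, which obtains loss $O(1/\log\log n)$. There the surplus is a fixed function of a sum of scalar reports. Omitting a random agent acts as a convolution, and nonnegativity of the reports makes the Fourier multiplier analytic in a half plane. Our positive results use the same principle. Here, however, types are functions, there is no scalar summary of the reports, and the relevant increments can have either sign. We identify a convolution structure in a large-economy limit of the dual allocation problem, and show that substitutability makes its increments nonnegative.

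Section II sets up the model and Section III states the main theorems. Section IV proves the lower bounds. Section V compares linear and nonlinear rebates, and Section VI concludes. The appendix proves the main positive results.

## II. Efficient Allocation Mechanisms

There is one unit of each of $d$ goods, and $N=\{1,\dots,n\}$ is the set of agents. We write $\mathbf 1$ for the all-ones vector, and $\wedge,\vee$ for coordinatewise minimum and maximum.

**Assumption 1.** *Each valuation $v:[0,1]^d\to[0,\infty)$ is continuous, concave and nondecreasing, with $v(0)=0$.*

Let $\mathcal C_d$ be the set of these valuations. We extend them to $\mathbb R_+^d$ by $v(a)=v(a\wedge\mathbf 1)$, which preserves Assumption 1. The indirect utility at prices $\lambda\in\mathbb R^d_+$ is
$$v^*(\lambda)=\sup_{a\ge0}\,[v(a)-\lambda\cdot a].$$
It is nonnegative and nonincreasing. We call $v$ a *substitutes* valuation if $v^*$ is submodular:
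$$v^*(\lambda\wedge\lambda')+v^*(\lambda\vee\lambda')\le v^*(\lambda)+v^*(\lambda').$$
This is the usual dual form of the requirement that raising one price does not reduce the demand for other goods [14]. Let $\mathcal S_d$ be the set of substitutes valuations. It contains the set $\mathcal A_d$ of additively separable valuations, and $\mathcal S_1=\mathcal C_1$.

Agents report valuations from a domain $\mathcal V\subseteq\mathcal C_d$ that contains $0$. For a profile $\underline v$, the efficient surplus is
$$\sigma(\underline v)=\max\Big\{\sum_i v_i(a_i):a_i\ge0,\ \sum_i a_i\le\mathbf 1\Big\}.$$
We write $\sigma_{-i}$ and $\sigma_{-ij}$ for the surplus without the indicated agents. The total VCG payment is
$$p_{VCG}=\sum_i\sigma_{-i}-(n-1)\sigma. \tag{1}$$
At an efficient allocation $0\le\sigma-\sigma_{-i}\le v_i(a_i)$. Hence $0\le p_{VCG}\le\sigma$.

A Groves mechanism allocates efficiently, charges the VCG payments, and gives agent $i$ a rebate $r_i(\underline v_{-i})$ of either sign. Her utility is $\sigma-\sigma_{-i}+r_i$. On domains closed under nonnegative scaling, such as $\mathcal S_d$ and $\mathcal C_d$, these are the only efficient strategy-proof mechanisms [15]. The rebates are *anonymous* if all $r_i$ are the same symmetric function. The budget surplus is
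$$B=p_{VCG}-\sum_i r_i .$$
Two constraints are customary.

1) *Feasibility (F):* $B\ge0$ at every profile.

2) *Voluntary participation (VP):* no agent ever has negative utility. Since $0\in\mathcal V$, this is equivalent to $r_i\ge0$.

For a benchmark $Y(\underline v)\ge\sigma(\underline v)$, define
$$L(n;\mathcal V,Y)=\inf\{\ell\ge 0:\text{ some rebates give }0\le B\le\ell Y\text{ on }\mathcal V^n\}.$$
The choice $Y=\sigma$ gives the optimal worst-case efficiency loss under F, with loss measured as in [7], [10].

We leave VP out of this definition for a reason that goes back to Moulin [7]. Consider the valuation $\min\{a,1/(n-1)\}$ for one good. If $n-1$ agents have it and the remaining agent has valuation $0$, then $p_{VCG}=0$, so F and VP force that agent's rebate to be zero. When all $n$ agents have it, all rebates are therefore zero, and $B=\sigma=1$. Thus F and VP together force loss one, already on $\mathcal S_1$.

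## III. Worst-Case Optimal Redistribution

### A. Substitutes

Our main result is the following.

**Theorem 1.** *For every $d\ge1$ and $\varepsilon>0$ there is a constant $K$ such that, for every $n\ge K$, there are anonymous rebates satisfying*
$$0\le B\le\varepsilon\sigma,\qquad |r_i|\le K\sigma/n\quad(i\in N)$$
*at every profile in $\mathcal S_d^n$. In particular, $L(n;\mathcal S_d,\sigma)\to0$.*

The bound on $r_i$ limits the failure of VP: no agent can lose more than a fixed multiple of the surplus per head.

A valuation is *polyhedral* if it is the minimum of finitely many affine functions.

**Theorem 2.** *Let $v_0\in\mathcal C_d\setminus\mathcal S_d$ be polyhedral. Then*
$$\liminf_{n\to\infty}L(n;\mathcal A_d\cup\{v_0\},\sigma)>0 .$$
*This holds even if only one designated agent is allowed to have the valuation $v_0$.*

Consequently, for any set $\mathcal P\subseteq\mathcal C_d$ of polyhedral valuations,
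$$L(n;\mathcal A_d\cup\mathcal P,\sigma)\to0\quad\Longleftrightarrow\quad\mathcal P\subseteq\mathcal S_d .$$
The simplest example for Theorem 2 is $v_0(a)=\min\{a_1,a_2\}$, the valuation of a flow that crosses two links.

### B. Arbitrary concave valuations

The proof of Theorem 2 uses agents of very different sizes. To see how much inequality is needed, we use a benchmark that gives extra weight to large agents. Let $W:[0,\infty)\to\mathbb R$ be convex and nondecreasing with $W(s)\ge1+s$, and put
$$Y_W(\underline v)=\sum_iW(v_i(\mathbf 1)),\qquad J(W)=\int_1^\infty\frac{\log W(s)}{s^2}\,ds.$$

**Theorem 3.** *(a) If $J(W)=\infty$, then Theorem 1 holds with $\mathcal C_d$ in place of $\mathcal S_d$ and $Y_W$ in place of $\sigma$, where $K$ may also depend on $W$.*

*(b) If $J(W)<\infty$ and $d\ge2$, then $\liminf_nL(n;\mathcal C_d,Y_W)>0$.*

Take $W(s)=e^s$. For valuations bounded by one, part (a) gives a feasible mechanism whose worst-case waste is $o(n)$, whatever the complementarities. More generally, the optimal ratio vanishes for weights growing like $e^{s/\log s}$. For $d\ge2$ it does not vanish for weights growing like $e^{s/\log^2s}$.

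Theorems 1 and 3(a) have a common proof, which is given in the appendix. It uses compactness, so it yields neither a formula for the rebates nor a bound on $K$.

## IV. Lower Bounds Under Complementarity

We construct signed measures on profiles against which all rebates cancel. Suppose that each agent's valuation is indexed by a countable parameter. Call a finite signed measure $\nu$ on parameter profiles *cancelling* if its sum over any one coordinate, with the others fixed, is zero. Fix a reference parameter for each agent, and let $\underline v^T$ be the profile obtained by resetting the agents in $T\subseteq N$ to their reference parameters.

**Lemma 1.** *If $\nu$ is cancelling and $Y(\underline v^T)$ is $|\nu|$-integrable for every $T$, then*
$$(n-1)\Big|\int\sigma\,d\nu\Big|\le L(n;\mathcal V,Y)\int Y\,d|\nu| .$$

*Proof:* Suppose $0\le B\le\ell Y$. The function $f=B+(n-1)\sigma=\sum_i(\sigma_{-i}-r_i)$ is a sum of terms that each omit an agent. It therefore satisfies the alternating-sum identity (cf. Walker [16])
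$$\sum_{T\subseteq N}(-1)^{|T|}f(\underline v^T)=0.$$
For $T\ne\emptyset$, the function $f(\underline v^T)$ is integrable and omits a coordinate, so its $\nu$-integral is zero. Thus $\int f\,d\nu=0$, and $(n-1)|\int\sigma\,d\nu|=|\int B\,d\nu|\le\ell\int Y\,d|\nu|$. ∎

### A. A cancelling measure

The next lemma uses a classical construction of Ingham [17].

**Lemma 2.** *Let $W\ge1$ be nondecreasing with $J(W)<\infty$. There is a symmetric probability distribution $q$ on $\mathbb Z$ with $q(0),q(1)>0$ such that*
$$\sum_jq(j)\big(j^4+W(1+|j|)\big)<\infty,\qquad \sum_jq(j)e^{\mathrm i\omega j}=0\quad(\pi/2\le|\omega|\le\pi).$$

*Proof:* Put $b_k=e\,2^{-k}$ and $N_k=\lceil\log W(2^{k+2})\rceil+3k$. Since $J(W)<\infty$, we can choose $k_0\ge1$ with $\sum_{k\ge k_0}2N_kb_k<\pi/2$. The function
$$f(x)=\prod_{k\ge k_0}\Big(\frac{\sin b_kx}{b_kx}\Big)^{2N_k}\ge0$$
is the characteristic function of a sum of independent uniform variables. That sum is supported in a compact subset of $(-\pi/2,\pi/2)$. In particular $f(0),f(1)>0$.

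For $k\ge k_0$ and $2^k\le|j|<2^{k+1}$, we have $f(j)\le e^{-2N_k}\le e^{-6k}/W(2^{k+2})$. This gives the required summability. By Fourier inversion on the circle, $\sum_jf(j)e^{\mathrm i\omega j}$ is $2\pi$ times the density of the sum, so it vanishes for $\pi/2\le|\omega|\le\pi$. Take $q(j)$ proportional to $f(j)$. ∎

Fix a smooth nonzero function $\chi\ge0$ with compact support in $(\pi/2,\pi)$. Define
$$\psi(s)=\int\chi(\omega)\cos(\omega s)\,d\omega,\qquad \nu_m(t)=\psi\Big(\sum_{i=1}^mt_i\Big)\prod_{i=1}^mq(t_i),\quad t\in\mathbb Z^m.$$
The function $\psi$ decays faster than every power. Put $R=\sum_i|t_i|$ and $A=\max\{1,2\sum_j|j|q(j)\}$. We write $t^\pm=\max\{\pm t,0\}$.

**Lemma 3.** *The measure $\nu_m$ is cancelling, and*
$$\int W(1+|t_i|)\,d|\nu_m|=O(m^{-1/2}). \tag{2}$$
*Moreover, suppose that*
$$f_m(t)=l_m(t)-\gamma\Big|\sum_it_i\Big|+e_m(t),$$
*where $l_m$ is affine in $(\sum_i t_i^+,\sum_i t_i^-)$, $|e_m|\le CR\,1\{R>Am\}$, and $\gamma,C>0$ do not depend on $m$. Then $\sqrt m\int f_m\,d\nu_m$ has a positive limit.*

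*Proof:* Lemma 2 gives $\sum_jq(j)\psi(s+j)=0$ for every $s$, so $\nu_m$ is cancelling. In particular $\int l_m\,d\nu_m=0$ for $m\ge2$.

Let the $t_i$ be independent with law $q$. By the local central limit theorem, $\sqrt m\Pr\{\sum_it_i=s\}$ is bounded uniformly in $m$ and $s$, and converges for each $s$ to the same constant $c>0$. Conditioning on $t_i$ and using $\sum_s|\psi(s)|<\infty$ gives (2). Dominated convergence gives
$$\sqrt m\int\Big|\sum_it_i\Big|\,d\nu_m\to c\sum_s|s|\psi(s).$$
The function $\psi$ is the central second difference of the rapidly decaying function $-\int\chi(\omega)\cos(\omega s)(2-2\cos\omega)^{-1}d\omega$. Summation by parts therefore yields
$$\sum_s|s|\psi(s)=-\int\frac{\chi(\omega)}{1-\cos\omega}\,d\omega<0.$$
Finally, on $\{R>Am\}$ we have $m\le R\le2(R-\mathbb ER)$. Hence
$$\mathbb E[R\,1\{R>Am\}]\le16m^{-3}\,\mathbb E(R-\mathbb ER)^4=O(1/m).$$
Since $\psi$ is bounded, the contribution of $e_m$ is negligible. ∎

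### B. Proof of Theorem 3(b)

Take $m=n$ and $\delta=1/A$. Give agent $i$ the valuation
$$v_i(a)=\min\{na_1+\delta t_i^+,\ na_2+\delta t_i^-,\ 1+\delta|t_i|\},$$
which belongs to $\mathcal C_d$. Summing the first entries, or the second entries, over the agents gives
$$\sigma\le\bar\sigma:=n+\delta\min\Big\{\sum_it_i^+,\sum_it_i^-\Big\}=n+\frac\delta2R-\frac\delta2\Big|\sum_it_i\Big|.$$
If $R\le An$, then $\delta R\le\bar\sigma\le n+\delta R$. We can thus choose levels $\ell_i\in[\delta|t_i|,1+\delta|t_i|]$ with sum $\bar\sigma$. Giving agent $i$ the amounts $(\ell_i-\delta t_i^+)/n$ and $(\ell_i-\delta t_i^-)/n$ of goods 1 and 2 is feasible, so $\sigma=\bar\sigma$. If $R>An$, then $|\sigma-\bar\sigma|\le2R$.

By Lemma 3, $\int\sigma\,d\nu_n\ge c'n^{-1/2}$ for some $c'>0$ and all large $n$. Also $Y_W\le\sum_iW(1+|t_i|)$, so (2) gives $\int Y_W\,d|\nu_n|=O(n^{1/2})$. Lemma 1, with reference parameter $0$, completes the proof. ∎

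### C. Proof of Theorem 2

We first locate the complementarity, using the geometric description of demand of Baldwin & Klemperer [18]. The function $v_0^*$ is a maximum of finitely many affine functions $v_0(a)-\lambda\cdot a$. Consider a facet separating regions in which bundles $a$ and $a'$ are demanded, and put $w=a'-a$. This facet contributes $ww^{\mathsf T}/\|w\|_2$ times surface measure to the distributional Hessian of $v_0^*$, and the Hessian is the sum of these contributions. If all off-diagonal entries were nonpositive in the open orthant, mollification and continuity would show that $v_0^*$ is submodular.

After relabelling, there is therefore a facet with $w_1,w_2>0$ and a strictly positive price vector $\bar\lambda$ in its relative interior. Put $\bar a=(a+a')/2$. Every bundle on the segment $[a,a']$ is demanded at $\bar\lambda$, and
$$v_0^*(\bar\lambda+h)=v_0^*(\bar\lambda)-h\cdot\bar a \tag{3}$$
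for all small $h$ with $h\cdot w=0$. Choose $\eta>0$ so small that both vectors
$$h=\pm\eta\,(1/w_1,-1/w_2,0,\dots,0) \tag{4}$$
satisfy (3) and $\bar\lambda+h\ge0$. Define a background valuation in $\mathcal A_d$ by
$$\phi(y)=\bar\lambda\cdot y+\sum_{k=1}^2\frac\eta{w_k}\big(1-\bar a_k-|y_k-1+\bar a_k|\big).$$
Let $M$ exceed all marginal values of $v_0$ and $\phi$.

Use Lemmas 2 and 3 with $W\equiv1$ and $m=n-1$, and put $\delta=1/(2A)$. Agent $i\le m$ has the valuation
$$M\min\{y_1,\delta w_1t_i^+/m\}+M\min\{y_2,\delta w_2t_i^-/m\}. \tag{5}$$
Agent 1 also carries the background demand: her valuation is the value of the best division of her bundle between (5) and $\phi$. It still belongs to $\mathcal A_d$. Agent $n$ has valuation $v_0$ or $0$.

Put $\tau^\pm=\delta\sum_it_i^\pm/m$ and $x=(w_1\tau^+,w_2\tau^-,0,\dots,0)$. Suppose $R\le Am$, so that $\tau^\pm\le1/2$. By the choice of $M$, it is efficient to serve the demands in (5) in full, which uses the bundle $x$. If agent $n$ receives $b$, the background receives $\mathbf 1-x-b$. Hence
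$$\sigma=l(\tau^+,\tau^-)+\max_{0\le b\le\mathbf 1-x}\Big[v_n(b)-\bar\lambda\cdot b-\sum_{k=1}^2\frac\eta{w_k}|b_k+x_k-\bar a_k|\Big], \tag{6}$$
where $l$ is a fixed affine function.

Let $v_n=v_0$. For either vector in (4), the last sum in (6) is at least $h\cdot(b+x-\bar a)$. By (3), the maximum is at most $v_0^*(\bar\lambda)-h\cdot x$. Choosing the better sign gives the bound
$$v_0^*(\bar\lambda)-\eta|\tau^+-\tau^-| .$$
It is attained at $b=\bar a-\tau^+w$. Indeed, this bundle lies on $[a,a']$, and it satisfies $b_1+x_1=\bar a_1$ and $b_2+x_2=\bar a_2+w_2(\tau^--\tau^+)\le a_2'\le 1$.

Let $v_n=0$. The background then receives $\mathbf 1-x$. Since $x_k\le w_k/2\le\bar a_k$ for $k=1,2$, the surplus is affine in $(\tau^+,\tau^-)$.

At all profiles $\sigma\le dM$. It follows that
$$f_m=m\big(\sigma|_{v_n=v_0}-\sigma|_{v_n=0}\big)$$
satisfies the hypothesis of Lemma 3 with $\gamma=\eta\delta$. Let $\nu$ be the product of $\nu_m$ with the measure of mass $+1$ at $v_n=v_0$ and $-1$ at $v_n=0$. It is cancelling. For large $n$ we have $\int\sigma\,d\nu\ge c'm^{-3/2}$ with $c'>0$, while $\int\sigma\,d|\nu|=O(m^{-1/2})$. Lemma 1 completes the proof. ∎

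## V. Scalar Types and Voluntary Participation

We now turn to the model of [10], with one good and types $\theta_i\in[0,1]$. A rebate is *linear* if it is an affine function, common to all agents, of the other types arranged in decreasing order. Let $H_n=\sum_{k\le n}1/k$.

**Theorem 4.** *Let $v_i(a)=\theta_ia^{1-\alpha}$, where $0<\alpha<1$, and let $n\ge3$.*

*(a) VCG without rebates has loss at most $1-\alpha$. Every linear rebate satisfying F has loss at least*
$$1-\alpha-\frac{1+H_n^\alpha}{\alpha H_n},$$
*which tends to $1-\alpha$.*

*(b) The anonymous rebate (7) below satisfies F and VP, and has loss at most*
$$(1-\alpha)\,\frac{n-1}{2^{n-1}-1}.$$

*Proof:* (a) Hölder's inequality gives $\sigma=(\sum_i\theta_i^{1/\alpha})^\alpha$. By concavity, $\sigma-\sigma_{-i}\ge\alpha\sigma\,\theta_i^{1/\alpha}/\sum_j\theta_j^{1/\alpha}$ at nonzero profiles. Summing gives $p_{VCG}\le(1-\alpha)\sigma$.

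Consider a feasible linear rebate with loss $\ell$, and let $P$ be the total rebate. Let $\underline e_k$ have $k$ ones followed by zeros. Since $(1-x)^\alpha\ge1-\alpha x-x^2$ on $[0,1]$,
$$P(\underline e_k)\ge k(k-1)^\alpha-(k-1)k^\alpha-\ell k^\alpha\ge k^\alpha(1-\alpha-\ell-1/k).$$
The profile $\theta_k=k^{-\alpha}$ is the convex combination of $\underline e_1,\dots,\underline e_n$ with weights $\gamma_k=\theta_k-\theta_{k+1}$, where $\theta_{n+1}=0$. As $P$ is affine on ordered profiles, F gives
$$H_n^\alpha=\sigma(\underline\theta)\ge P(\underline\theta)\ge(1-\alpha-\ell)\sum_k\gamma_kk^\alpha-1 .$$
The claim follows because $\sum_k\gamma_kk^\alpha=\sum_k\theta_k(k^\alpha-(k-1)^\alpha)\ge\alpha H_n$.

(b) For a single indivisible object, Moulin [7] and Guo & Conitzer [8] give a linear rebate $\rho\ge0$ such that
$$0\le b_{[2]}-\sum_i\rho(b_{-i})\le\frac{n-1}{2^{n-1}-1}\,b_{[2]}\qquad\text{for all }b\in\mathbb R_+^n,$$
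where $b_{[2]}$ is the second highest bid. Let $Z_1,\dots,Z_n$ be independent with $\Pr\{Z_j\le z\}=\exp(-z^{-1/\alpha})$ for $z>0$, and set $b_j=\theta_jZ_j/\Gamma(1-\alpha)$.

The standard max-stability of this distribution gives $\sigma=\mathbb E\max_jb_j$, and likewise for each $\sigma_{-i}$. By (1), $p_{VCG}=\mathbb E\,b_{[2]}$. Define the deterministic rebate
$$r_i(\underline\theta_{-i})=\mathbb E\,\rho(b_{-i})\ge0. \tag{7}$$
Taking expectations in the single-object inequality and using $p_{VCG}\le(1-\alpha)\sigma$ proves (b). ∎

*Remark:* The worst-case loss of linear rebates does not vanish for the example $\theta\log(1+a)$ simulated in [10] either. Under F and VP, the constant term and the first coefficient are zero [10, Sec. III]. The total rebate at $(1,\tfrac12,0,\dots,0)$ is thus half of that at $(1,1,0,\dots,0)$, and by F the latter is at most $2\log(4/3)$. At the former profile $\sigma=\log2$ and $p_{VCG}=\frac12\log2$. The loss is therefore at least $\log(9/8)/\log4>0.08$ for every $n\ge3$.

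## VI. Conclusions

For a fixed number of divisible substitute goods, exact efficiency, dominant strategies and feasibility are compatible with a vanishing worst-case loss, once voluntary participation is relaxed. One polyhedral complementarity makes this impossible. For general concave valuations on two or more goods, the size-weighted loss vanishes exactly when the logarithmic integral of the weight diverges. In the scalar model with voluntary participation, the restriction to linear rebates can cost almost all of the benefit of redistribution.

We have not determined the rate of convergence in Theorem 1, its dependence on $d$, or an efficiently computable rebate that attains it.

## Appendix A: Proof of Theorems 1 and 3(a)

We treat two cases together:

- **(S)** $\mathcal V=\mathcal S_d$ and $Y=\sigma$;
- **(W)** $\mathcal V=\mathcal C_d$ and $Y=Y_W$, with $J(W)=\infty$.

Let $Y_{-i}$ be the benchmark computed without agent $i$. In both cases
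$$\sigma\le Y,\qquad0\le Y_{-i}\le Y,\qquad\sum_i(Y-Y_{-i})\le Y. \tag{8}$$

The argument runs as follows. If good rebates do not exist, duality produces a random profile and a random sign $\xi$. The sign is almost uncorrelated with anything computed from $n-1$ reports, yet it is correlated with the interaction between two agents. We pass to a limit economy, in which removing an agent subtracts an independent random function from the dual objective. A Fourier uniqueness theorem shows that this convolution cannot erase a correlation with $\xi$. Hence $\xi$ is uncorrelated with the interaction too, a contradiction.

Standard facts on convex functions and weak convergence are taken from [19] and [20].

### Step 1: Duality

We start from the Bailey-Cavallo rebates [5], [6]. Let $p_{-i}\in[0,\sigma]$ be the total VCG payment in the economy without agent $i$. Expanding (1) gives
$$Q:=p_{VCG}-\frac1n\sum_ip_{-i}=\frac1n\sum_{i\ne j}(\sigma_{-i}+\sigma_{-j}-\sigma-\sigma_{-ij}), \tag{9}$$
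where the sum is over ordered pairs. Note that $|Q|\le Y$.

Fix $\varepsilon\in(0,1)$. It suffices to find $K\ge3$ such that, for each $n\ge K$, some symmetric $g:\mathcal V^{n-1}\to[-1,1]$ satisfies
$$\Big|Q-\frac Kn\sum_iY_{-i}\,g(\underline v_{-i})\Big|\le\varepsilon Y\quad\text{on }\mathcal V^n. \tag{10}$$
Indeed, by (8), the rebates
$$r_i=\frac{p_{-i}}n+\frac KnY_{-i}\,g(\underline v_{-i})-\frac{\varepsilon Y_{-i}}{n-1}$$
then satisfy $0\le B\le3\varepsilon Y$ and $|r_i|\le(K+3)Y/n$.

Suppose no such $K$ exists. Then (10) has no solution along a sequence of pairs $(K,n)$ with $n\ge K\to\infty$. Fix one pair. The set of functions $g$ is compact in the product topology, so finitely many profiles already exclude every $g$. We may take them to have $Y>0$, since (10) is trivial otherwise.

The finite-dimensional minimax theorem now gives a finitely supported random pair $(\underline v,\xi)$, with $\xi=\pm1$, such that
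$$\mathbb E\Big[\frac\xi Y\Big(Q-\frac Kn\sum_iY_{-i}\,g(\underline v_{-i})\Big)\Big]>\varepsilon\quad\text{for every }g.$$
Permute the agents uniformly at random. This preserves the inequality and makes the agents exchangeable given $\xi$. Taking $g=0$ and using (9), we get
$$\mathbb E[\xi D]>\varepsilon,\qquad D:=\frac nY(\sigma_{-1}+\sigma_{-2}-\sigma-\sigma_{-12}). \tag{11}$$
Taking $\pm g$ gives $|\mathbb E[\xi\,(Y_{-1}/Y)\,g(\underline v_{-1})]|\le1/K$. By (8), $\mathbb E[1-Y_{-1}/Y]\le1/n$. Hence
$$|\mathbb E[\xi\,g(\underline v_{-1})]|\le\frac1K+\frac1n\quad\text{for all symmetric }g\text{ with }|g|\le1. \tag{12}$$

### Step 2: Uniform bounds

Measure goods and money in per-capita units by putting $u_i(y)=(n/Y)\,v_i(y/n)$. Then
$$\sum_iu_i(\mathbf 1)\le n,\qquad u_i^*(0)\le n,$$
and in case (S) each $u_i^*$ is submodular. For $T\subseteq\{1,2\}$ and $z\ge-n\mathbf 1$, let
$$S_T(z)=\max\Big\{\sum_{i\notin T}u_i(y_i):y_i\ge0,\ \sum_{i\notin T}y_i\le n\mathbf 1+z\Big\}.$$
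This function is concave and nondecreasing, with $S_T(-n\mathbf 1)=0$ and $S_T(0)\le n$. Thus $S_T\le3n/2$ on the box $\mathcal B_n=\{\|z\|_\infty\le n/2\}$. For $\lambda\ge0$,
$$\sup_{z\ge-n\mathbf 1}[S_T(z)-\lambda\cdot z]=n\lambda\cdot\mathbf 1+\sum_{i\notin T}u_i^*(\lambda). \tag{13}$$

**Lemma 4.** *There is a price vector $\beta\ge0$, depending symmetrically on the profile, with $\|\beta\|_1\le3$ and the following properties. Every supergradient $\lambda$ of any $S_T$ at a point of $\mathcal B_n$ satisfies $\lambda\ge\beta$ and $\|\lambda\|_1\le3$. The numbers $s_i=u_i^*(\beta)$ satisfy $\sum_is_i\le4dn$.*

*Proof:* A supergradient $\lambda$ at $z\in\mathcal B_n$ is nonnegative, and (13) gives
$$S_T(z)=\lambda\cdot(n\mathbf 1+z)+\sum_{i\notin T}u_i^*(\lambda). \tag{14}$$
Since $S_T(z)\le3n/2$ and $|T|\le2$, the vector $\lambda$ lies in the compact set
$$\Lambda=\Big\{\lambda\ge0:\|\lambda\|_1\le3,\ \sum_{i\in N}u_i^*(\lambda)\le4n\Big\}.$$
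In case (S), let $\beta$ be the coordinatewise minimum of $\Lambda$. It is the meet of at most $d$ points of $\Lambda$. As $\sum_iu_i^*$ is nonnegative and submodular, its value at $\beta$ is at most $4dn$. In case (W), take $\beta=0$. Then $\sum_is_i\le n$, because $W(s)\ge s$. ∎

For $i\in T$, apply (14) at $z=0$, and then (13) for $T\setminus\{i\}$ at the same $\lambda$. This gives
$$0\le S_{T\setminus\{i\}}(0)-S_T(0)\le s_i. \tag{15}$$
So $D$ is a difference of two numbers in $[0,s_1]$, and also a difference of two numbers in $[0,s_2]$. By exchangeability,
$$\mathbb ED^2\le\mathbb E[s_1s_2]\le\frac{(4dn)^2}{n(n-1)}\le32d^2. \tag{16}$$

### Step 3: The limit economy

Let $\mathcal U$ be the Polish space of nonnegative, concave, nondecreasing functions on $(0,\infty)^d$, with locally uniform convergence. For $u\in\mathcal U$, define $u^*(\lambda)=\sup_{y\in(0,\infty)^d}[u(y)-\lambda\cdot y]\in[0,\infty]$. For the continuous functions $u_i$, this agrees with the earlier definition.

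The sets $\{u\in\mathcal U:u(\mathbf 1)\le C\}$ are compact. Indeed, $u(y)\le\max\{1,\|y\|_\infty\}\,u(\mathbf 1)$, and locally uniformly bounded concave functions are locally equi-Lipschitz.

We record the following random objects.

- The empirical measure $\mu=\frac1n\sum_i\delta_{u_i}$ on $\mathcal U$. It satisfies $\int u(\mathbf 1)\,d\mu\le1$, so it lies in a fixed compact set of probability measures.
- The functions $\Phi_T=S_T-S_\emptyset(0)$ on $\mathcal B_n$, extended to $\mathbb R^d$ by coordinatewise truncation of the argument. They are uniformly Lipschitz by Lemma 4, and $|\Phi_T(0)|\le s_1+s_2$ by (15). We use locally uniform convergence for them.
- For each $z\in\mathbb Q^d$, the least value $\zeta(z)$ of $\|y_1\|_1+\|y_2\|_1$ among allocations attaining $S_\emptyset(z)$. We set $\zeta(z)=0$ outside $\mathcal B_n$. Averaging over pairs of agents gives $\mathbb E\zeta(z)\le3d$.
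- The variables $\xi,\beta,s_1,s_2,u_1,u_2$ and $Y_{-1}/Y$. Here $\mathbb Es_i\le4d$ and $\mathbb Eu_i(\mathbf 1)\le1$.

This countable collection is tight. By the theorems of Prokhorov and Skorokhod, we may assume that it converges almost surely along a subsequence. From now on, objects before the limit carry a superscript $(n)$, and their limits carry none. The ratio $Y_{-1}/Y$ tends to $1$. By (11) and (16), the limit $D$ is integrable and
$$\mathbb E[\xi D]\ge\varepsilon,\qquad D=\Phi_{\{1\}}(0)+\Phi_{\{2\}}(0)-\Phi_{\{1,2\}}(0). \tag{17}$$

Each $\Phi_T$ is concave and Lipschitz on $\mathbb R^d$. Define the convex function
$$G_T(\lambda)=\sup_{z\in\mathbb R^d}[\Phi_T(z)-\lambda\cdot z].$$
Its domain $\operatorname{dom}G_T=\{G_T<\infty\}$ is nonempty and bounded, and
$$\Phi_T(z)=\inf_\lambda[G_T(\lambda)+\lambda\cdot z]. \tag{18}$$
Write $\Phi=\Phi_\emptyset$, $G=G_\emptyset$ and $\Psi=\Phi_{\{1\}}-\Phi_{\{1\}}(0)$. Note that $\Phi(0)=0$.

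**Lemma 5.** *Almost surely:*

*(a) All $G_T$ have the same domain, contained in $\mathbb R_+^d$. On it, $u_1^*$ and $u_2^*$ are finite, and $G_T=G-\sum_{i\in T}u_i^*$.*

*(b) In case (S), this domain is closed under $\wedge$.*

*Proof:* (a) We claim that
$$\Phi(z)=\sup_{y_i\in(0,\infty)^d,\ i\in T}\Big[\Phi_T\Big(z-\sum_{i\in T}y_i\Big)+\sum_{i\in T}u_i(y_i)\Big]. \tag{19}$$
For fixed $z$ and $y_i$, the corresponding inequality $\ge$ holds for all large $n$, and it passes to the limit.

For the reverse inequality, fix a rational $z$. Since $\zeta^{(n)}(z)$ converges, there are optimal allocations for $S^{(n)}_\emptyset(z)$ in which $y_1^{(n)},y_2^{(n)}$ are bounded. Along a further subsequence, they converge to some $y_1,y_2\ge0$. For $\eta>0$, monotonicity gives $\limsup_n u_i^{(n)}(y_i^{(n)})\le u_i(y_i+\eta\mathbf 1)$. Hence
$$\Phi(z)\le\Phi_T\Big(z-\sum_{i\in T}y_i\Big)+\sum_{i\in T}u_i(y_i+\eta\mathbf 1).$$
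As $\Phi_T$ is Lipschitz, this bound exceeds the right side of (19) by at most $O(\eta)$. Thus (19) holds for rational $z$. Both sides are Lipschitz, so it holds for all $z$.

Taking conjugates in (19) gives $G=G_T+\sum_{i\in T}u_i^*$, with infinite values allowed. By Lemma 4, $\Phi_T(z)-\beta\cdot z$ is nondecreasing, so $\operatorname{dom}G_T\subseteq\{\lambda\ge\beta\}$. The inequality $u_i(y)\le s_i+\beta\cdot y$ also passes to the limit, so $0\le u_i^*\le s_i$ on $\{\lambda\ge\beta\}$. This proves (a).

(b) Define
$$G^{(n)}(\lambda)=\sup_{z\ge-n\mathbf 1}[S^{(n)}_\emptyset(z)-S^{(n)}_\emptyset(0)-\lambda\cdot z].$$
It is nonnegative, and by (13) it is submodular on $\mathbb R_+^d$.

Let $\lambda\in\operatorname{dom}G$ and $\eta>0$. For large $n$, we have $\Phi^{(n)}(z)-\lambda\cdot z\le G(\lambda)+1$ on the ball $\|z\|_2\le(G(\lambda)+2)/\eta$. The concave function
$$\Phi^{(n)}(z)-\lambda\cdot z-\eta\|z\|_2$$
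is zero at the origin and negative on the boundary of this ball. It thus has an interior maximizer $z_n$. There, $S_\emptyset^{(n)}$ has a supergradient $\lambda_n=\lambda+\eta e_n\ge0$, where $\|e_n\|_2\le1$ and $e_n\cdot z_n=\|z_n\|_2$. Consequently,
$$G^{(n)}(\lambda_n)=\Phi^{(n)}(z_n)-\lambda_n\cdot z_n\le G(\lambda)+1.$$
Construct $\lambda_n'$ in the same way from $\lambda'\in\operatorname{dom}G$. For fixed $z$ and large $n$, submodularity and nonnegativity give
$$\Phi^{(n)}(z)-(\lambda_n\wedge\lambda_n')\cdot z\le G^{(n)}(\lambda_n\wedge\lambda_n')\le G(\lambda)+G(\lambda')+2.$$
Let $n\to\infty$, then let $\eta\to0$, and take the supremum over $z$. We obtain $G(\lambda\wedge\lambda')<\infty$. ∎

**Lemma 6.** *(a) Given $(\xi,\mu,\Phi)$, the functions $u_1,u_2$ are independent with law $\mu$.*

*(b) $\mathbb E[\xi\mid\mu,\Psi]=0$.*

*(c) In case (W), almost surely $\mu\{u:u^*(0)>s\}\le(W(0)+1)/W(s)$ for all $s>0$.*

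*Proof:* (a) The triple $(\xi^{(n)},\mu^{(n)},\Phi^{(n)})$ is unchanged when the agents are permuted. Given this triple, $(u_1^{(n)},u_2^{(n)})$ is therefore a sample without replacement from the $n$ rescaled valuations. Its conditional law is within $O(1/n)$ of $\mu^{(n)}\otimes\mu^{(n)}$ in total variation. Test against products of bounded continuous functions and pass to the limit.

(b) On the event $Y_{-1}>0$, put $c_n=Y/Y_{-1}$. Consider the empirical measure of $c_nu^{(n)}_2,\dots,c_nu^{(n)}_n$, together with the function $c_n\Psi^{(n)}$. This pair is a symmetric function of $\underline v_{-1}$ alone. Since $c_n\to1$, it converges to $(\mu,\Psi)$. Apply (12) to a bounded continuous function $f$ of this pair, using the value $0$ when $Y_{-1}=0$. In the limit $\mathbb E[\xi f(\mu,\Psi)]=0$, which proves (b).

(c) Here $n/Y\le1$, so convexity gives $W(ns/Y)\le W(0)+(n/Y)W(s)$. Averaging over the agents gives $\int W(u^*(0))\,d\mu^{(n)}\le W(0)+1$. Markov's inequality gives the stated bound for $\mu^{(n)}$. It passes to the limit because $\{u:\sup u>s\}$ is open in $\mathcal U$. ∎

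### Step 4: Undoing the convolution

We use two classical uniqueness theorems. The Fourier transform of a nonzero finite complex measure $m$ on $\mathbb R$ is nonzero almost everywhere if either of the following holds.

1) The measure is supported on $[0,\infty)$. This is the F. and M. Riesz uniqueness theorem for bounded analytic functions.

2) Its tails satisfy
$$\int_1^\infty s^{-2}\log\frac{1}{|m|(\{|x|>s\})}\,ds=\infty.$$
This is Beurling's theorem; see Koosis [21, Ch. VII].

**Lemma 7.** *Let $\kappa$ be a probability measure on $\mathbb R^k$, each of whose coordinate marginals satisfies 1) or 2). Then its characteristic function $\hat\kappa$ is nonzero almost everywhere.*

*Proof:* Suppose $\hat\kappa(\omega_1,\dots,\omega_{j-1},0,\dots,0)\ne0$. Project the measure $\exp(\mathrm i\sum_{l<j}\omega_lx_l)\,\kappa(dx)$ onto coordinate $j$. The resulting complex measure is nonzero, and its variation is dominated by the $j$th marginal of $\kappa$. Hence $\hat\kappa(\omega_1,\dots,\omega_j,0,\dots,0)\ne0$ for almost every $\omega_j$. Starting from $\hat\kappa(0)=1$, induction and Fubini's theorem give the claim. ∎

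Let $\Omega$ be the closure of the common domain in Lemma 5(a). It is compact and convex. By (18),
$$\min_{\lambda\in\Omega}\lambda\cdot z=\lim_{t\to\infty}\frac{\Phi(tz)}t=\lim_{t\to\infty}\frac{\Psi(tz)}t.$$
So $\Omega$ is a Borel function of $\Phi$, and also a Borel function of $\Psi$.

Choose a dense sequence $\lambda^1,\lambda^2,\dots$ in the relative interior of $\Omega$, depending measurably on $\Omega$. To do so, let $P_1,P_2,\dots$ be the projections onto $\Omega$ of the rational points of $\mathbb R^d$. The point $P=\sum_l2^{-l}P_l$ lies in the relative interior, and we enumerate the points $(1-1/j)P_l+P/j$ for $j,l\ge1$.

A convex set has the same relative interior as its closure, so every $\lambda^j$ lies in $\operatorname{dom}G$. A convex function is continuous on the relative interior of its domain, and its infimum there equals its overall infimum. Thus (18) and Lemma 5(a) give
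$$\Phi_T(z)=\inf_{j\ge1}\Big[G(\lambda^j)-\sum_{i\in T}u_i^*(\lambda^j)+\lambda^j\cdot z\Big]. \tag{20}$$

**Lemma 8.** $\mathbb E[\xi\mid\mu,\Phi]=0$.

*Proof:* Fix $k$. Put $\lambda^0=\lambda^1\wedge\dots\wedge\lambda^k$ in case (S), and $\lambda^0=\lambda^1$ in case (W). By Lemma 5, $\lambda^0\in\operatorname{dom}G$. Define random vectors $X,Z\in\mathbb R^k$ by
$$X_j=G(\lambda^j)-G(\lambda^0),\qquad Z_j=u_1^*(\lambda^0)-u_1^*(\lambda^j).$$
Then $X$ is a Borel function of $\Phi$. Also
$$X_j+Z_j=G_{\{1\}}(\lambda^j)-G_{\{1\}}(\lambda^0),$$
so $X+Z$ is a Borel function of $\Psi$. Here measurability holds because a conjugate is jointly lower semicontinuous in the function and the price.

By Lemma 6(a), the conditional law $\kappa$ of $Z$ given $(\xi,\mu,\Phi)$ depends only on $(\mu,\Omega)$. In case (S), $\lambda^0\le\lambda^j$, so $\kappa$ is supported on $\mathbb R^k_+$. In case (W), $|Z_j|\le u_1^*(0)$, so Lemma 6(c) and $J(W)=\infty$ show that the marginals of $\kappa$ satisfy condition 2). In both cases Lemma 7 applies almost surely. By Fubini's theorem, for almost every $\omega\in\mathbb R^k$ we have $\hat\kappa(\omega)\ne0$ almost surely.

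Let $h$ be any bounded Borel function of $(\mu,\Omega)$. Lemma 6(b), followed by conditioning on $(\xi,\mu,\Phi)$, gives
$$0=\mathbb E\big[\xi h\,e^{\mathrm i\omega\cdot(X+Z)}\big]=\mathbb E\big[\xi h\,e^{\mathrm i\omega\cdot X}\hat\kappa(\omega)\big].$$
Replace $h$ by $h\,\overline{\hat\kappa(\omega)}/(|\hat\kappa(\omega)|^2+\eta)$ and let $\eta\downarrow0$. Dominated convergence yields
$$\mathbb E[\xi h\,e^{\mathrm i\omega\cdot X}]=0$$
for almost every $\omega$, and continuity extends this to every $\omega$. By uniqueness of Fourier transforms, $\mathbb E[\xi\mid\mu,\Omega,X]=0$. In particular,
$$\mathbb E\big[\xi\ \big|\ \mu,\ \Omega,\ (G(\lambda^j)-G(\lambda^1))_{1\le j\le k}\big]=0.$$
The conditioning fields increase with $k$, so the same holds given all the differences. By (20) with $T=\emptyset$, these differences and $\Omega$ determine $\Phi$ up to an additive constant. The constant is fixed by $\Phi(0)=0$. ∎

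### Step 5: The contradiction

By (17) and (20), $D$ is a Borel function of $(\Phi,u_1,u_2)$. Lemma 6(a) therefore shows that $\bar D=\mathbb E[D\mid\xi,\mu,\Phi]$ is a function of $(\mu,\Phi)$ alone. Lemma 8 now gives
$$\mathbb E[\xi D]=\mathbb E[\xi\bar D]=0,$$
which contradicts (17). Hence the required $K$ exists, and Theorems 1 and 3(a) follow. ∎
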